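# Entropy thresholds for generating and identifying quantum functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Molteni, Marshall and Dunjko gave evidence that classical computers cannot generate correctly labeled examples of quantum functions, and that a restricted type of classical learner cannot identify such functions from data. Their theorems fix the input distribution. We ask how many distributions a single construction can cover.

Assume that some BQP language is hard on average for polynomial-size circuits with an NP oracle. For every γ > 0, we construct a Boolean BQP function whose labeled examples, under any input distribution of min-entropy n^γ, are at distance 1/2 − o(1) from the output of every polynomial-size classical sampler. The constant 1/2 is optimal. We also construct a concept class that a quantum learner identifies under all distributions, and that no efficient classical learner identifies under any samplable distribution of that entropy.

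Under exponential hardness, both thresholds drop to the optimal ω(log n). Classical identification of our class under a samplable distribution is then possible exactly when a lookup table achieves it. Finally, two oracle constructions show that relativizing proofs can neither lower the entropy to n^{o(1)} under the first assumption nor remove the NP oracle from the generatability result.

## 1 Introduction

A function can be hard to evaluate even though its labeled examples are easy to produce. The discrete logarithm is the standard case, and this property underlies cryptographic separations between classical and quantum learning.

Molteni, Marshall and Dunjko [MMD25] showed that general quantum functions are unlikely to have this property. If the pairs (x, f(x)) with x uniform can be sampled classically, then f can be evaluated on average with an NP oracle. They also studied *identification*, where the learner must name the target concept but need not evaluate it. For well-separated concept classes, they proved conditional hardness against learners that satisfy two conditions beyond proper PAC learning. Kurkin, Molteni and Dunjko [KMD26] extended the generatability theorem to non-uniform samplers.

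These results say nothing about a sampler that chooses its own inputs. It may work inside an exponentially sparse set on which the labels are easy, and average-case hardness does not exclude such sets. For the same reason, a learning separation may disappear when the input distribution changes.

Some distributions are always easy. On polynomially many inputs, a circuit can store all the quantum values it needs. We ask whether there are quantum functions for which storing values is essentially the only classical strategy.

Our hardness results assume a BQP language that is hard on average for NP-oracle circuits. This is a non-uniform, almost-everywhere form of the assumption behind the generatability theorem of [MMD25]. Our contributions are as follows.

1. **Generatability.** One Boolean BQP function cannot be generated within distance 1/2 − Ω(1) under any distribution of min-entropy n^γ (Theorem 1). It is therefore a seedless extractor for all polynomial-size samplable sources of that entropy. No efficient classical function has this property.
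2. **Identification.** One concept class is quantumly identifiable under every distribution, and classically hard to identify under every samplable distribution of min-entropy n^{Ω(1)} (Corollary 2). The learner need only be efficient and proper.
3. **The exact boundary.** Under exponential hardness, entropy ω(log n) suffices for both results. We then characterize the samplable distributions under which our class is classically identifiable (Corollary 3).
4. **Limits.** For relativizing proofs, our entropy thresholds are optimal up to a polynomial (Theorem 4). Relative to another oracle, BQP is hard on average and yet every BQP function is approximately random generatable (Theorem 5).

The constructions build on work on extractors for samplable sources, reviewed in Appendix A. The extractors in that work run for longer than the sampler. Here one polynomial-time function must defeat samplers of every polynomial size. The main text gives proof sketches, and Appendices B–E give the full proofs.

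## 2 Preliminaries

Logarithms are in base 2, and statements concern all sufficiently large input lengths. Circuit size counts wires. An *NP-circuit* is a circuit that may use satisfiability gates. A *BQP function* is a total function of polynomial output length that is computable in quantum polynomial time with bounded error.

### 2.1 Random generatability

A random variable is *s-samplable* if a classical circuit of size s produces it from uniform bits. It is *samplable* if s is polynomial in n.

For a distribution $\mathcal D$ on $\{0,1\}^n$, write $H_\infty(\mathcal D)=-\log\max_x\mathcal D(x)$. Let $\pi^f(\mathcal D)$ be the law of $(x,f(x))$ for $x\sim\mathcal D$.

**Definition 1 (Approximate random generatability [MMD25]).** A function f is approximately random generatable under $\mathcal D$ if a uniform classical algorithm samples $\pi^f(\mathcal D)$ within total variation distance ε in time poly(n, 1/ε).

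### 2.2 The identification task

For a class $\mathcal F=\{f^\alpha:\alpha\in\{0,1\}^m\}$, put
$$\mathrm{err}(\alpha,\alpha')=\Pr_{x\sim\mathcal D}[f^\alpha(x)\ne f^{\alpha'}(x)].$$

**Definition 2 (Identification).** A learner identifies $\mathcal F$ under $\mathcal D$ if the following holds for every α. From independent examples of $f^\alpha$, with probability at least 1 − δ, it outputs α′ with err(α, α′) ≤ ε.

An efficient classical learner is any family of randomized circuits of size poly(n, 1/ε, 1/δ). The circuits may depend on $\mathcal D$.

### 2.3 Hardness assumptions

**Definition 3 (Hard language).** A language L is *S-hard* if, for all large k, no NP-circuit of size S(k) agrees with L on more than a 1/2 + 1/S(k) fraction of $\{0,1\}^k$.

We assume that BQP contains an S-hard language, at one of three strengths. Each strength has its *admissible* entropy thresholds h(n) ≤ n.

| Assumption | S(k) | Admissible h(n) |
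|---|---|---|
| (P) | $k^{\omega(1)}$ | $n^\gamma$, for any fixed $0<\gamma\le1$ |
| (SE) | $2^{k^\beta}$, for some $0<\beta<1$ | $(\log n)^{3/\beta}$ |
| (E) | $2^{\beta k}$, for some $\beta>0$ | any polynomial-time computable $\omega(\log n)$ |

By Yao's XOR lemma, (P) holds if, for some BQP language and some fixed c, every polynomial-size NP-circuit family errs on a $k^{-c}$ fraction of inputs at all large lengths. All three assumptions hold relative to an oracle, by Theorem 4 with h = 0.

## 3 Hardness results for random generatability at low entropy

If $\mathcal D$ is samplable, then attaching a random bit to $x\sim\mathcal D$ gives distance exactly 1/2 from $\pi^f(\mathcal D)$. For the following function nothing does asymptotically better.

**Theorem 1 (Hardness of generation under every high-entropy distribution).** Assume (P), (SE) or (E), and let h be admissible. There is a Boolean BQP function f such that, for every samplable pair (X, Y) and every distribution $\mathcal D$ with $H_\infty(\mathcal D)\ge h$,
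$$\|(X,Y)-\pi^f(\mathcal D)\|_{TV}\ \ge\ \tfrac12-o(1).$$
Under (SE) with $h=n^\gamma$, the term o(1) can be taken to be $n^{-\Omega(1)}$.

*Proof sketch.* We derive many short strings u from x, and use the hard language to turn each into a pseudorandom string G(u). Each G(u) seeds a non-malleable extractor applied to x itself. The resulting bits are combined in small groups, and f is the majority over the groups.

The seeds depend on x, and the strings u need not be uniform. However, an NP-circuit can recognize when a seed is bad for a given u. Hence G(u) is bad only for a sparse set of u, and very few inputs x hit that set often. After a small correction, the votes have nearly bounded independence even given Y, so their majority is unpredictable. The full proof is in Appendix C.1. ∎

**Corollary 1 (Seedless extraction).** In the setting of Theorem 1, if (X, Y) is samplable and $H_\infty(X)\ge h$, then $\Pr[Y=f(X)]=\frac12\pm o(1)$. In particular, f(X) is o(1)-close to a uniform bit.

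*Proof.* When $\mathcal D$ is the law of X, the distance in Theorem 1 equals $\Pr[Y\ne f(X)]$. Apply this to Y and to 1 − Y. ∎

No function with polynomial-size classical circuits satisfies Corollary 1. Rejection sampling makes such a function almost constant on a samplable source of min-entropy n − 1 [TV00].

With a longer label, the probability of success becomes negligible outside a small set of inputs.

**Theorem 2 (Correct labels are confined to a table).** Assume (P), (SE) or (E). There is an injective, nowhere zero BQP function $\varphi:\{0,1\}^n\to\{0,1\}^m$ whose image spans $\mathbb F_2^m$ and which has the following property. For every s-samplable (X, Y) and every η ∈ (0, 1), some set H of size at most Λ(ns/η) satisfies
$$\Pr[X\notin H\text{ and }Y=\varphi(X)]\le\eta .$$
Here Λ is nondecreasing and Λ(z) ≥ z. It is $2^{z^{o(1)}}$ under (P), $2^{O((\log z)^{2/\beta})}$ under (SE), and $z^{O(1)}$ under (E).

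*Proof sketch.* The label φ(x) lists G(u) for all the strings u derived from x, at every length scale. Inverting the sampler shows that it reports G(u) correctly with noticeable probability only for a sparse set of u. Few inputs x have most of their derived strings in that set. See Appendix C.2. ∎

## 4 Hardness results for the identification problem

Our concept class consists of the parities of the features in Theorem 2:
$$\mathcal F=\{f^\alpha:\alpha\in\{0,1\}^m\},\qquad f^\alpha(x)=\langle\alpha,\varphi(x)\rangle \bmod 2 .$$
Distinct α give distinct concepts, because the image of φ spans $\mathbb F_2^m$.

A quantum learner evaluates φ on O((m + log(1/δ))/ε) examples and solves the resulting linear system. By a union bound over α′, it identifies $\mathcal F$ under every distribution.

For a training set T drawn from $\mathcal D$, let $T^\tau$ be obtained by replacing the label of every example x with $\mathcal D(x)<\tau$ by a fresh random bit.

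**Theorem 3 (Classical learners gain nothing from rare inputs).** Assume (P), (SE) or (E). There is a constant C′ for which the following holds. Let $\mathcal D$ be s-samplable, let $\mathcal A$ be a randomized circuit of size s, and let ν ∈ (0, 1). Put $\tau=\Lambda((ns/\nu)^{C'})^{-2}$. If T is labeled by a uniformly random α, then for every ε,
$$\Pr[\mathrm{err}(\alpha,\mathcal A(T))\le\varepsilon]\ \le\ \Pr[\mathrm{err}(\alpha,\mathcal A(T^\tau))\le\varepsilon+\nu]+\nu .$$

*Proof sketch.* A learner that benefits from rare inputs yields a predictor for ⟨α, φ(x)⟩ on such inputs. Goldreich–Levin decoding then recovers φ(x). This produces correctly labeled rare inputs, contrary to Theorem 2. See Appendix D, which also proves the next two corollaries. ∎

**Corollary 2 (Separation under every samplable high-entropy distribution).** Assume (P), (SE) or (E). Let $\mathcal D$ be samplable, with $H_\infty(\mathcal D)\ge h$ for some admissible h. Fix any polynomial-size classical learner and any constant c. For a uniformly random target in $\mathcal F$, the learner achieves error at most $\frac12-n^{-c}$ with probability at most $n^{-c}$.

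Define the *table learner* with threshold τ as follows. It stores φ(x) for the at most 1/τ inputs with $\mathcal D(x)\ge\tau$ and discards all other examples. It then outputs a uniformly random solution of the remaining linear equations.

**Corollary 3 (Characterization of the easy distributions).** Assume (E), and let $\mathcal D$ be samplable. An efficient classical learner identifies $\mathcal F$ under $\mathcal D$ if and only if the table learner does so with 1/τ and the sample size bounded by poly(n, 1/ε, 1/δ).

## 5 Limits of the hardness results

The proofs of Theorems 1–3 relativize. We now show how much more such proofs could give. Relative to an oracle, the satisfiability gates of an NP-circuit accept circuits that query that oracle.

**Theorem 4 (The entropy threshold is necessary).** Let S and h be nondecreasing integer functions with h(n) ≤ n. Suppose that $k\le S(k)\le2^{k/20}$ and $h(S(k))\le k/4$ for large k. Then there is an oracle relative to which both of the following hold:

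- BQP contains an S-hard language.
- Every BQP function has polynomial-size classical circuits on the subcube $\{0,1\}^{h(n)}0^{n-h(n)}$.

*Proof sketch.* We hide a random language in Forrelation instances and add a table of all quantum computations on the subcubes. The part of the table that a circuit of size S(k) can reach is too short to describe the language on k-bit inputs. See Appendix E.1. ∎

The uniform distribution on the subcube has min-entropy h. Under it, polynomial-size circuits generate every BQP function exactly, and they identify every class of parities of BQP features. This limits each row of the table in Section 2.3.

- Under (P), take any $h=n^{o(1)}$, which we may assume nondecreasing. Then $S(k)=\max\{N\le2^{k/20}:h(N)\le k/4\}$ is superpolynomial. So no relativizing proof reaches entropy h.
- Under (SE), no relativizing proof reaches entropy $\lfloor(\log n)^{1/\beta}/4\rfloor$.
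- Under (E), entropy O(log n) is excluded without any oracle, by lookup tables.

The last theorem concerns the NP oracle in the assumption.

**Theorem 5 (Ordinary hardness does not prevent generation).** There is an oracle relative to which both of the following hold:

- Some BQP language agrees with every circuit of size $2^{\sqrt k}$ that has no satisfiability gates on at most a $\frac12+2^{-\sqrt k/2}$ fraction of $\{0,1\}^k$, for all large k.
- Every Boolean BQP function is approximately random generatable under the uniform distribution.

*Proof sketch.* The oracle supplies labeled random examples of all quantum computations, including computations that query smaller parts of the same oracle. We remove these samplers one level at a time and replace each by stored examples. The advice accumulated in this way remains too short to predict the hidden language. See Appendix E.2. ∎

So a relativizing proof cannot replace $\mathsf{HeurBPP^{NP}}$ by $\mathsf{HeurBPP}$ in the approximate generatability theorem of [MMD25].

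## 6 Discussion

In [MMD25], the failure of random generatability is an obstacle to proving that identification is hard. Here a strong form of that failure is the source of the hardness. This is why Corollary 2 needs no extra conditions on the learner and covers all samplable distributions above the threshold.

The two identification theorems have different scopes. The theorem of [MMD25] treats a broad family of classes under a uniform assumption higher in the polynomial hierarchy. Ours treats one specially built class under a non-uniform assumption.

We do not obtain a negligible error term for the Boolean function of Theorem 1. We also do not know whether physically motivated functions have the properties shown here.

## Appendix A. Related works

### A.1 Previous results on quantum functions

Gyurik and Dunjko [GD23] distinguished identification from evaluation and gave cryptographic identification separations. The closest results for general BQP functions are those of [MMD25] and [KMD26]. Their generatability theorems concern a prescribed distribution on which the language is assumed hard, and they exclude samplers that reach every inverse-polynomial accuracy. Theorem 1 starts from hardness under the uniform distribution. It reaches every distribution above the entropy threshold and every constant distance below 1/2.

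### A.2 Extractors and hard-to-sample functions

Trevisan and Vadhan [TV00] introduced seedless extraction from samplable sources and analyzed it with nondeterministic reductions. Low-entropy constructions appear in [BSS25, Sha25, OS25, BCGSZ26]. A classical polynomial-time extractor must fix the sampler's size bound first and then exceed it. So these theorems do not supply one efficient function for all polynomial sizes.

The architecture of Theorem 1 comes from two-source extraction [CZ19, BDT17], with majority as the final step as in [Vio14]. Oh and Shaltiel [OS25] brought this architecture to samplable sources. Our analysis has to handle seeds that are computed from the source itself, using a fixed polynomial number of calls to a language that may be only superpolynomially hard.

Theorem 2 uses the notion of a hard-to-sample function due to Shaltiel and Silbak [SS24]. It also follows their idea of composing a hard function with a list-recoverable code. We include all length scales at once, so that the function does not depend on the sampler's size.

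### A.3 Oracle techniques

Encoding bits by Forrelation instances is due to [AIK22], building on [RT22]. Quantifying over advice inside the distinguisher also appears in [GLM26]. Presampling is due to [Unr07, CDGS18].

## Appendix B. Tools from complexity theory

### B.1 Known results

The density of a set is its size divided by the size of the ambient space.

**Fact 1 (Samplers [GUV09]).** For 2d ≤ n there is a polynomial-time map $E_d:\{0,1\}^n\times\{0,1\}^w\to\{0,1\}^d$, where w = Θ(log n) depends only on n, with the following property. For every $K\subseteq\{0,1\}^d$, all but at most $2^{2d}$ inputs x satisfy
$$\Pr_i[E_d(x,i)\in K]\le|K|2^{-d}+1/n.$$

This is the extractor for entropy 2d and error 1/n. If there were more exceptional inputs, the uniform distribution on them would violate extraction.

**Fact 2 (Dispersers [Zuc07]).** There are a constant A, a polynomially bounded $D\ge n^8$, and a polynomial-time map $\Gamma:[D]\times[A]\to\{0,1\}^w$ with the following property. For every $I\subseteq\{0,1\}^w$ of density at most 2/n, fewer than $D^{1/4}$ indices r have Γ(r, a) ∈ I for all a.

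Indeed, Zuckerman's disperser on ρ-bit inputs has Ω(ρ) output bits and degree O(ρ/log(1/p)). It maps every set of $2^{\rho/4}$ inputs onto a set of density at least p. Take p = 3/n, take ρ to be a large multiple of log n, and truncate the output.

**Fact 3 (Non-malleable extractors [Li23, Theorem 7.4]).** For q ≤ n and ζ > 0 there is an explicit map $\mathrm{nm}:\{0,1\}^n\times\{0,1\}^\ell\to\{0,1\}$, with $\ell\ge\log(1/\zeta)$ and $\ell,\kappa=O(q^3\log(n/\zeta))$, such that the following holds. Let $H_\infty(Z)\ge\kappa$, let y be an independent uniform seed, and let $\psi_1,\dots,\psi_q$ be maps on seeds without fixed points. Then
$$\big(\mathrm{nm}(Z,y),\ \mathrm{nm}(Z,\psi_1(y)),\dots,\mathrm{nm}(Z,\psi_q(y)),\ y\big)$$
is ζ-close to the same tuple with its first bit replaced by a fresh uniform bit.

We use the following consequence, in which Q ranges over the sets of at most q seeds that contain y:
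$$\mathbb E_y\max_{Q}\Big|\mathbb E_Z\prod_{y'\in Q}(-1)^{\mathrm{nm}(Z,y')}\Big|\le2\zeta. \tag{1}$$
To obtain it, let the $\psi_j(y)$ list the other members of the maximizing set, padded with any seed different from y. The suitably signed product is a ±1-valued function of the tuple. It has mean zero once the first bit is replaced.

**Fact 4 (Sampling and counting [BGP00, Sto83]).** Given a circuit and an output value, a randomized algorithm with an NP oracle can draw a uniform preimage, if one exists. It can also approximate the number of preimages within a factor 1 ± ρ. It fails with probability at most ρ and runs in time polynomial in the circuit size and 1/ρ.

**Fact 5 (Bounded independence [AGM03, DGJSV10]).** Let $\xi_1,\dots,\xi_D$ be random signs. Suppose that every nonempty product of at most t of them has expectation at most λ in absolute value. Then every event $\pm\sum_r\xi_r\ge a$ has probability within $D^t\lambda+O(t^{-1/3})$ of its probability for independent uniform signs.

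**Fact 6 (Goldreich–Levin [GL89]).** Suppose a randomized procedure predicts ⟨α, v⟩ mod 2 with probability at least 1/2 + λ, for uniform $\alpha\in\{0,1\}^m$. Then an algorithm calling this procedure outputs v with probability 1/poly(m/λ), in time poly(m/λ).

**Fact 7 (Forrelation [RT22]).** For N a power of two, there is a distribution on 2N-bit strings with two properties. A quantum algorithm distinguishes it from uniform with advantage Ω(1/log N), using one query and polylog(N) time. Every unbounded fan-in circuit of size s and constant depth has advantage at most $(\log s)^{O(1)}/\sqrt N$.

**Fact 8 (Presampling [CDGS18]).** Let R be a uniformly random function between finite sets, let z(R) have a bits, and let P > T and ρ > 0. Given z(R), one can randomly choose at most P points and values for them so that the following holds. Let R′ take these values and be fresh and uniform elsewhere. Then an algorithm that is given z(R) and makes T queries distinguishes R from R′ with advantage at most $(a+\log(1/\rho))T/P+\rho$.

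### B.2 A generator computed in BQP

Fix the S-hard language L and put $\sigma(k)=S(k)^{1/3}$. Since every function has a truth-table circuit, $\sigma(k)\le2^k$ for large k. The next lemma is the seed-extending form [KMS12] of the Nisan–Wigderson generator [NW94].

**Lemma 1.** There is a BQP function $G_k:\{0,1\}^{d(k)}\to\{0,1\}^k$, with $d(k)=k^2$ under (P) or (SE) and with d(k) a constant integer multiple of k under (E), such that for large k:

1. No NP-circuit of size σ(k) distinguishes $(u,G_k(u))$ from (u, g) with advantage above 1/σ(k), where u and g are uniform.
2. No NP-circuit of size σ(k)/2 computes $G_k(u)$ from uniform u with probability above 2/σ(k).

Both statements allow randomized circuits.

*Proof.* Let $G_k(u)=(L(u|_{I_1}),\dots,L(u|_{I_k}))$, where each $I_j$ has size k. Under (P) or (SE), take disjoint sets. Under (E), take the graphs of k codewords of an explicit code of length k and relative distance 1 − β/2 over a constant-size alphabet. These sets pairwise intersect in at most βk/2 points.

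By a hybrid argument, a distinguisher violating (1) predicts some $L(u|_{I_j})$ from u and the earlier output bits with advantage above 1/(kσ). Fix its coins and the bits outside $I_j$. Each earlier output bit now has a truth table of size at most $\sqrt S$. We obtain an NP-circuit of size $\sigma+O(k^2\sqrt S)\le S$ with advantage above 1/S, a contradiction.

A circuit that computes $G_k$ with probability p gives a distinguisher with advantage $p-2^{-k}$. This proves (2). ∎

## Appendix C. Proofs regarding random generatability

### C.1 The Boolean function

**Proposition 1.** There is a constant C such that the following holds under any of the three assumptions. Let k = k(n) and $t_0=t_0(n)$ be polynomial-time computable, put d = d(k), and suppose that $Ct_0^4\log n\le k$ and 2d ≤ n. Then there is a Boolean BQP function f with the following property.

Let $1\le t\le t_0$ be an integer, and let (X, Y) be s-samplable with $(sn^t)^C\le S(k)$. Write $p(x)=\Pr[X=x]$ and $\tau=2^{-Ctd}$. Then
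$$\Pr[Y=f(X)\text{ and }p(X)\le\tau]\le\tfrac12+O(t^{-1/3}).$$

*Proof.*

**Construction.** Write $G=G_k$. Use Fact 3 with $q=At_0$ and $\zeta=D^{-12t_0}$. For large C, each of ℓ, κ and log(1/ζ) is at most k, and hence at most d.

For a *row* r ∈ [D] and a ∈ [A], put
$$u_{r,a}(x)=E_d(x,\Gamma(r,a)).$$
For $g\in\{0,1\}^k$, let $y_{r,a}(g)$ be the ℓ-bit seed that consists of a prefix of g followed by the ⌈log(DA)⌉-bit name of (r, a). Seeds belonging to different pairs (r, a) are therefore distinct. Define
$$\chi_r(x)=\prod_{a\in[A]}(-1)^{\mathrm{nm}\left(x,\;y_{r,a}(G(u_{r,a}(x)))\right)},\qquad f(x)=1\iff\sum_r\chi_r(x)\ge0 .$$
This takes polynomial time with calls to L, so f is a BQP function. It depends on neither t nor the sampler.

**Step 1: most seeds are good.** Fix t and (X, Y), and put $\theta=D^{-3t}$, so that $\zeta\le\theta^4$. Let W be a bit which, given (X, Y), equals 1 with probability min{1, τ/p(X)}. Then W = 1 whenever p(X) ≤ τ, and
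$$\Pr[W=1,\ X=x]\le\tau\quad\text{for every }x. \tag{2}$$

For a nonempty set J of at most t rows, let
$$V_J=\big(Y,\ (u_{r,a}(X))_{r\in J,\,a\in[A]}\big),$$
$$b_J(v,y)=\max_Q\Big|\mathbb E\Big[W\prod_{y'\in Q}(-1)^{\mathrm{nm}(X,y')}\ \Big|\ V_J=v\Big]\Big|,$$
with Q ranging as in (1).

Put $m_v=\Pr[W=1,V_J=v]$. If $m_v\ge\tau2^\kappa$, then by (2) the law of X given W = 1 and $V_J=v$ has min-entropy at least κ, so (1) applies to it. The remaining $m_v$ sum to at most $2^{tAd+1}\tau2^\kappa$, which is at most ζ when C ≥ A + 3. For a uniform seed y we therefore have
$$\mathbb E\,b_J(V_J,y)\le3\zeta.$$

A *context* is a triple c = (J, r, a) with r ∈ J and a ∈ [A]. Define
$$b_c(v,g)=b_J(v,y_{r,a}(g)),\qquad\bar b_c(v)=\mathbb E_g\,b_c(v,g).$$
Fixing the name (r, a) restricts the seed to a set of density at least 1/(2DA). Hence
$$\mathbb E\,\bar b_c(V_J)\le6DA\zeta\le\theta^3. \tag{3}$$

**Step 2: G supplies good seeds outside a sparse set.** Define
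$$e_c(v,g)=\max\{0,\ b_c(v,g)-\bar b_c(v)/\theta^2\},\qquad\Delta_c(u,g)=\mathbb E[e_c(V_J,g)\mid u_{r,a}(X)=u].$$
Set $\Delta_c(u,g)=0$ when u is outside the support of $u_{r,a}(X)$. We have $e_c\le1$, and by Markov's inequality $e_c(v,g)>0$ for at most a θ² fraction of g. So $\mathbb E_g\Delta_c(u,g)\le\theta^2$ for every u.

We claim that a randomized NP-circuit of size poly(s, n, 1/θ) accepts (u, g) with probability within θ² of $\Delta_c(u,g)$.

First, $b_c(v,g)$ can be estimated with expected error O(ρ) in size poly(s, n, 1/ρ). Using Fact 4, draw samples of X conditioned on $V_J=v$ and approximate their weights min{1, τ/p(X)}. This needs no evaluation of G, because $V_J$ is a classically computable function of the sampler's coins. There are at most $2^{\ell q}$ sets Q, so $O((\ell q+\log(1/\rho))/\rho^2)$ samples make all the empirical averages accurate at once. Binary search with the NP oracle finds the largest absolute value among them.

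Averaging such estimates over random g gives an estimate of $\bar b_c(v)$ with the same guarantee. The circuit now rejects if u is outside the support. Otherwise it draws v conditioned on $u_{r,a}(X)=u$, estimates $e_c(v,g)$ using $\rho=\theta^5$, and accepts with the estimated probability. Its error is O(θ³), which proves the claim.

For large C, the hypothesis $(sn^t)^C\le S(k)$ ensures that this circuit has size at most σ(k) and that 1/σ(k) ≤ θ². Lemma 1 then gives, for uniform u,
$$\mathbb E_u\,\Delta_c(u,G(u))\le4\theta^2.$$
Let K be the set of u such that $\Delta_c(u,G(u))>\theta$ for some context c. There are at most $tAD^t$ contexts. By Markov's inequality, K has density at most $4\theta\,tAD^t\le1/n$.

Fix a context and write $U=u_{r,a}(X)$. Since $b_c\le e_c+\bar b_c/\theta^2$, the definition of K and (3) give
$$\mathbb E\big[\mathbf 1_{U\notin K}\;b_c(V_J,G(U))\big]\le2\theta. \tag{4}$$
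No assumption on the distribution of U was needed.

**Step 3: correcting the votes.** Call row r *dead* for x if $u_{r,a}(x)\in K$ for every a. By Fact 1, for all but $2^{2d}$ exceptional inputs x, the set $\{i:E_d(x,i)\in K\}$ has density at most 2/n. By Fact 2, every non-exceptional input has fewer than $D^{1/4}$ dead rows. By (2),
$$\Pr[W=1,\ X\text{ exceptional}]\le2^{2d}\tau\le2^{-t}.$$

Let $\xi_r=\chi_r(X)$ if row r is not dead, and let $\xi_r$ be a fresh uniform sign otherwise. Fix a nonempty set J of at most t rows and one row r ∈ J. The value of $V_J$ determines which rows of J are dead, and it determines all their seeds.

If some row of J is dead, then $\mathbb E[W\prod_{j\in J}\xi_j\mid V_J]=0$. Otherwise $u_{r,a}(X)\notin K$ for some a. In that case the product runs over at most q distinct seeds, one of which is $y_{r,a}(G(u_{r,a}(X)))$. Its conditional expectation is then at most $b_{(J,r,a)}(V_J,G(u_{r,a}(X)))$ in absolute value. Summing (4) over a yields
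$$\mathbb E\,\Big|\mathbb E\Big[W\prod_{j\in J}\xi_j\ \Big|\ V_J\Big]\Big|\le2A\theta. \tag{5}$$

**Step 4: the majority.** For i ∈ {0, 1}, let $p_i=\Pr[W=1,Y=i]$, and suppose $p_i>0$. Since Y is part of every $V_J$, inequality (5) shows that, conditioned on W = 1 and Y = i, the signs $\xi_r$ satisfy Fact 5 with $\lambda=2A\theta/p_i$.

If X is not exceptional and f(X) = i, then $(2i-1)\sum_r\xi_r\ge-2D^{1/4}$. For independent uniform signs this event has probability $\frac12+O(D^{-1/4})$. Therefore
$$\Pr[W=1,\ Y=f(X)]\le(p_0+p_1)\Big(\tfrac12+O(D^{-1/4})+O(t^{-1/3})\Big)+4A\theta D^t+2^{-t}.$$
Since $t\le n\le D^{1/8}$, the right side is at most $\frac12+O(t^{-1/3})$. ∎

**Proof of Theorem 1.** Choose k as follows:

- under (P), $k=\lfloor n^{\gamma/3}\rfloor$;
- under (SE), $k=\lceil(\log n)^{4/(3\beta)}\rceil$;
- under (E), $k=\lceil\sqrt{h\log n}\,\rceil$.

Irrational exponents can be replaced by nearby rationals. In each case $k=\omega(\log n)$, $S(k)=n^{\omega(1)}$ and d(k) = o(h). Take $t_0=\lfloor(k/(C\log n))^{1/4}\rfloor$, which tends to infinity, and let f be given by Proposition 1.

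For polynomial s and any fixed t, the hypotheses of the proposition hold for large n. Fewer than 1/τ inputs have p(x) > τ, so
$$1-\|(X,Y)-\pi^f(\mathcal D)\|_{TV}=\sum_x\min\{\mathcal D(x),\ \Pr[X=x,Y=f(x)]\}\le\tfrac12+O(t^{-1/3})+2^{Ctd-h}.$$
The last term tends to zero, and t was arbitrary.

Under (SE) with $h=n^\gamma$, use $k=\lfloor n^{\gamma/3}\rfloor$ and $t=\lfloor n^{\gamma\beta/20}\rfloor$. The hypotheses still hold and Ctd ≤ h/2, so the error is $n^{-\Omega(1)}$. ∎

### C.2 Proof of Theorem 2

Let φ(x) consist of two bits equal to 1, then x, and then the blocks $G_k(E_{d(k)}(x,i))$ for all k with 2d(k) ≤ n and all $i\in\{0,1\}^w$. Its length m is polynomial in n. On the first m strings of $\{0,1\}^n$, redefine φ to take the m unit vectors as its values. The result is an injective, nowhere zero BQP function whose image spans $\mathbb F_2^m$.

Let C be a large constant. For z ≥ n, let k be least with $\sigma(k)\ge z^C$, and define
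$$\Lambda(z)=z^C+2^{2d(k)}.$$
This function has the stated growth under each assumption.

Now fix (X, Y) and η, and put z = ns/η and d = d(k). If 2d > n, take $H=\{0,1\}^n$. Otherwise draw i uniformly. Let $U=E_d(X,i)$, and let V be the block of Y in position (k, i). Define
$$K=\{u\in\mathrm{supp}(U):\ \Pr[V=G_k(u)\mid U=u]\ge\eta/4\}.$$

By Fact 4, an NP-circuit of size poly(n, s) can, on input u, draw V conditioned on U = u. For u ∈ K it outputs $G_k(u)$ with probability at least η/8. Lemma 1 therefore bounds the density of K by 16/(ησ(k)), which is at most 1/4.

Let H consist of the first m strings and all x with $\Pr_i[E_d(x,i)\in K]>1/2$. By Fact 1, $|H|\le m+2^{2d}\le\Lambda(z)$. Finally,
$$\tfrac12\Pr[X\notin H,\ Y=\varphi(X)]\le\Pr[U\notin K,\ V=G_k(U)]\le\eta/4.\qquad∎$$

## Appendix D. Proofs concerning the identification task

**Proof of Theorem 3.** By Hoeffding's inequality and a union bound, there is a list of O(m/ν²) inputs on which every value err(α, α′) is approximated within ν/2. Hardwire the values of φ on this list. This gives a small circuit that accepts (α, α′) when the error is at most ε and rejects when the error exceeds ε + ν.

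Suppose the theorem fails. Then this circuit accepts $(\alpha,\mathcal A(T))$ with probability more than ν above its acceptance probability on $(\alpha,\mathcal A(T^\tau))$. The training set has at most s examples. Pass from T to $T^\tau$ one example at a time. Some step has a gap above λ = ν/s.

By averaging, fix all the other inputs, their replacement bits, and the coins of $\mathcal A$. These are independent of α. For each fixed example, hardwire either its replacement bit or its feature vector, so that its label can be computed from α. We obtain a circuit P(α, x, y) of size poly(ns/ν) such that
$$\mathbb E_{x\sim\mathcal D}\big[\mathbf 1_{\mathcal D(x)<\tau}\ a(x)\big]>\lambda,\qquad a(x)=\tfrac12\,\mathbb E_\alpha\big[P(\alpha,x,f^\alpha(x))-P(\alpha,x,1-f^\alpha(x))\big].$$
Hence the inputs with $\mathcal D(x)<\tau$ and a(x) ≥ λ/2 have total mass at least λ/2.

Given α and x, choose a random bit y. Output y if P accepts, and 1 − y otherwise. This predicts ⟨α, φ(x)⟩ with probability 1/2 + a(x). Apply Fact 6 to this predictor on an input $X\sim\mathcal D$, and call the output Y. For some $z=(ns/\nu)^{O(1)}$ with z ≥ n, whose value does not depend on τ, the pair (X, Y) is z-samplable and
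$$\Pr[\mathcal D(X)<\tau,\ Y=\varphi(X)]\ge3/z.$$

Theorem 2 with η = 1/z bounds the same probability by $1/z+\tau\Lambda(z^3)$. For $\tau=\Lambda(z^3)^{-2}$ this is at most 2/z, a contradiction. ∎

**Proof of Corollary 2.** Take $\nu=n^{-c}/2$ in Theorem 3. Then log(1/τ) is $n^{o(1)}$, $O((\log n)^{2/\beta})$ or O(log n), according to the assumption. In each case it is smaller than h for large n. So every label is replaced, and $\alpha\oplus\mathcal A(T^\tau)$ is uniform.

The vectors φ(x) are distinct and nonzero, so their inner products with a uniform vector are pairwise independent uniform bits. The error of $\mathcal A(T^\tau)$ therefore has mean 1/2 and variance $\frac14\sum_x\mathcal D(x)^2\le2^{-h}/4$. By Chebyshev's inequality, it is at most 1/2 − ν with probability at most $2^{-h}/(4\nu^2)\le\nu$. Now apply Theorem 3 with ε = 1/2 − 2ν. ∎

**Proof of Corollary 3.** The table learner has polynomial size, which gives one direction.

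Conversely, run an efficient learner $\mathcal A$ with parameters ε/4 and δ/4. Apply Theorem 3 with ν = min{ε, δ}/4. Under (E), 1/τ is polynomial. With probability at least 1 − δ/2, the output $\mathcal A(T^\tau)$ is within ε/2 of the uniform target α.

Let α″ be the output of the table learner on the same examples. Given $T^\tau$, both α and α″ are uniform on the solutions of the retained equations. So α″ is also within ε/2 of $\mathcal A(T^\tau)$ with probability at least 1 − δ/2. Hence err(α, α″) ≤ ε with probability at least 1 − δ.

The vector α ⊕ α″ is a uniform solution of the homogeneous system, so its law does not depend on α. The guarantee therefore holds for every target. ∎

## Appendix E. Proofs of the oracle results

Let L be a uniformly random language. For each $z\in\{0,1\}^k$, an oracle B stores $k^4$ independent strings of length $2\cdot2^{ck}$, where c is a large constant. They follow the distribution of Fact 7 if L(z) = 1, and they are uniform otherwise.

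A *predictor* assigns to each $z\in\{0,1\}^k$ a circuit in the bits of B, of depth at most 4 and size at most $2^{2^k}$.

**Lemma 2.** For each k, fix in advance a family of at most $2^{2^{k/2}}$ predictors. Almost surely $L\in\mathsf{BQP}^B$, and for all large k no predictor in the family agrees with L on more than a $\frac12+2^{-k/5}$ fraction of $\{0,1\}^k$.

*Proof.* Run the algorithm of Fact 7 on the $k^4$ strings belonging to z, and threshold the number of acceptances. Averaged over B, the error is $e^{-\Omega(k^2)}$. By Markov's inequality, a union bound and Borel–Cantelli, almost surely the error is below 1/3 on all but finitely many inputs. Hence $L\in\mathsf{BQP}^B$.

For fixed L, consider the event that some predictor has large agreement at length k. It is an OR, over predictors and large subsets of $\{0,1\}^k$, of an AND of agreement conditions. So it is computed by a depth-6 circuit in B of size $2^{O(2^k)}$.

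Replace the strings belonging to length k by uniform strings, one at a time. By Fact 7, the probability of the event changes in total by at most $2^{O(k)}2^{-ck/2}$, which is at most $2^{-k}$ for large c.

After the replacement, B is independent of L on $\{0,1\}^k$. Hoeffding's inequality bounds the probability of the event by $2^{2^{k/2}}\exp(-2\cdot2^{3k/5})$. Both bounds are summable in k, so Borel–Cantelli completes the proof. ∎

Fix an enumeration of quantum oracle machines. A machine that runs for N steps queries only strings of length at most N.

### E.1 Proof of Theorem 4

Add to B a table with addresses $(1^N,j,n,i,x)$, where j, n, i ≤ N and $x\in\{0,1\}^{h(n)}$. This address stores bit i of the most likely output of machine j, run for N steps on $x0^{n-h(n)}$ with the full oracle. Ties are broken lexicographically, and missing bits are 0. The address is longer than N, so the table is well defined by induction on length.

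For any BQP function relative to this oracle, a polynomial-size circuit reads its values on the subcube from the table.

An NP-circuit of size S = S(k) depends only on addresses of length at most S. Their number is at most
$$S^42^{h(S)}\le2^{9k/20}.$$
So a circuit, together with an arbitrary assignment to these addresses, is described by fewer than $2^{k/2}$ bits.

Each such description defines a predictor. To see this, take an OR over all values of the wires that are consistent with the input and with output 1, followed by an AND checking every gate. Once the wire values are fixed, the correctness of a satisfiability gate is a DNF or CNF in B of size $2^{O(S)}$. The total depth is 4 and the size is $2^{O(S)}$.

This family does not depend on L or B, and it includes the true contents of the table. By Lemma 2, almost surely every such circuit has agreement at most $\frac12+2^{-k/5}\le\frac12+1/S(k)$ for large k. ∎

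### E.2 Proof of Theorem 5

**The oracle.** Let $N_i=2^{2^i}$, and choose independent random functions $R_i:\{0,1\}^{3N_i}\to\{0,1\}^{N_i}$. Add to B one *level* for each i ≥ 1.

At address $r\in\{0,1\}^{3N_i}$, level i stores an *entry*, which is read bit by bit. The entry consists of $x=R_i(r)$ and, for all $j,n\le N_i$, the more likely output bit of machine j run for $N_i$ steps on the first n bits of x, with ties broken as 0. These machines can reach only B and the lower levels. So the entry is determined by x, B and $R_1,\dots,R_{i-1}$.

**Generatability.** By Cauchy–Schwarz, the expected distance of the output distribution of $R_i$ from uniform is at most $2^{-N_i}$. Almost surely this distance is at most $2^{-N_i/2}$ for all large i.

Let machine j compute f in polynomial time t(n) ≥ n. Choose the least sufficiently large i with $N_i\ge\max\{j,t(n),1/\varepsilon\}$. Since $N_i=N_{i-1}^2$, this value is polynomial in n and 1/ε. Reading the entry at a random address samples $\pi^f(\mathsf{Unif})$ within distance ε.

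**Hardness.** Put $S=\lfloor2^{\sqrt k}\rfloor$. A circuit of size S reaches only the levels with $N_i\le S$, and there are at most log k of them. Let $\mathrm{adv}_k\ge0$ be the best agreement of such a circuit with L on $\{0,1\}^k$, minus 1/2.

An *(i, a)-strategy* is a fixed deterministic procedure that receives z and a bits of advice. It makes at most S queries, each to a bit of B or to a whole entry at a level at most i. The advice may be any randomized function of $L,B,R_1,\dots,R_i$, but it cannot depend on z.

Fix L and B, and average success over the $R_i$, the advice and a uniform z. Using the description of the best circuit as advice gives a strategy with $a=S^2$ and success $\frac12+\mathbb E_R\,\mathrm{adv}_k$.

We claim that an (i, a)-strategy with $a\ge S^2$ and $N_i\le S$ yields an $(i-1,aS^5)$-strategy whose success is smaller by at most 2/S. Condition on the lower levels and on the coins used for the advice. Apply Fact 8 to $R_i$ with T = S, $P=2aS^2$ and ρ = 1/S. At a cost of at most 2/S, the function $R_i$ is replaced by one that is fixed at no more than P addresses and fresh elsewhere.

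Append to the advice these addresses with their entries, together with S entries for independent uniform strings x. The new procedure answers each new unfixed address with the next unused entry, and it answers repeated addresses consistently. This simulates the modified level exactly. The original $R_i$ now serves only as randomness for generating the advice. The new advice has length at most $a+(P+S)\cdot5S^2\le aS^5$, which proves the claim.

After all levels are removed, the advice has length at most $S^{2+5\log k}\le2^{k/2}$. The final procedure does not depend on L or B. For each advice string and input it is a decision tree of depth S in B, so each advice string defines a predictor. By Lemma 2, for almost every (L, B) and all large k,
$$\mathbb E_R\,\mathrm{adv}_k\le2^{-k/5}+\frac{2\log k}{S}.$$
Markov's inequality gives $\Pr_R[\mathrm{adv}_k>2^{-\sqrt k/2}]=O(2^{-\sqrt k/2}\log k)$, which is summable. By Borel–Cantelli, both conclusions of the theorem hold almost surely. ∎
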